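# Collapse of Strategic Signaling under Linear Sensitivity Mismatch: Exact Thresholds and a Tail Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Stackelberg game in which a decoder estimates a vector source through an additive Gaussian channel. The encoder pays for power and wants the estimate to follow a linear transformation of the source. For a Gaussian source, any transformation and any nonsingular covariances, an informative equilibrium exists if and only if the price of power is below the largest eigenvalue of a mismatch matrix divided by the smallest noise eigenvalue. Encoders are not assumed linear. For a finite-variance mixture of centered nondegenerate Gaussians, the threshold is the supremum of the same expression over the convex hull of the component covariances. For any source with a density and finite covariance, the threshold is finite if and only if the encoder's payoff at the conditional mean, given an event of probability $p$, is uniformly $O(\ln(1/p))$.

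*Keywords:* Signaling games, Bayesian persuasion, Linear bias, Sub-Gaussian sources.

## 1. Introduction

A strategic sensor that pays for its transmissions may prefer to stay silent. The price at which this happens is a basic parameter of any system that relies on the sensor's reports.

Communication between misaligned agents goes back to Crawford and Sobel (1982) and, with commitment, to Kamenica and Gentzkow (2011). For quadratic costs, a Gaussian source and a noiseless channel, the committed sender discloses a spectral projection of the state (Tamura, 2018; Sayin and Başar, 2022). With noise and a price on power, Sarıtaş et al. (2017) solved the scalar Gaussian game with an additive bias. Le Treust and Tomala (2019) treat noisy persuasion in the limit of long blocks, and Kazıklı et al. (2026) study randomization for finite sources.

Munif, Varma and Lasaulce (2026) introduced the model considered here, in which the encoder's target is a linear transformation $Am$ of a Gaussian source $m$. They found the exact threshold for scalar sources, and for $A=aI$ with white source and noise. For other covariances, their Theorem 16 assumes $A=aI$ and locates the price at which a *lower bound* on the encoder's cost is minimized at positive power. They leave the general noisy problem open. One obstacle is that linear encoders need not be optimal on vector channels, even for aligned agents (Akyol et al., 2014).

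This paper determines the threshold without restricting the encoder, and then removes the Gaussian assumption on the source. The contributions are as follows.

1. For a Gaussian source, any $A$ and any nonsingular covariances, we prove that an equilibrium exists and uses only the positive eigenspaces of the mismatch matrix (Theorem 4). We find the exact threshold (Theorem 5). For $A=aI$ with $a>1/2$, it strictly exceeds the value in Theorem 16 of Munif et al. unless source and noise are both white.

2. We find the exact threshold for every finite-variance mixture of centered nondegenerate Gaussians (Theorem 8). It does not depend on the mixing weights, and it can exceed the threshold of every component.

3. For every source with a density and finite covariance, and every $A$, we give a necessary and sufficient condition for the threshold to be finite (Theorem 9). In fixed dimension, the accompanying bounds become tight as the threshold grows relative to its covariance scale. The criterion covers sources for which the usual relative-entropy bound is infinite.

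Several ingredients are classical. Pairing the strongest source mode with the quietest channel comes from linear coding (Lee and Petersen, 1976), and Theorem 5(3) uses the matching argument of Gastpar et al. (2003). The idea of signaling a rare event loudly comes from Verdú (1990, 2002) and Marco and Neuhoff (2006). For squared error, the zero-rate slope of the distortion-rate function is known to be given by the sub-Gaussian variance proxy (see arXiv:2612.40972). That fact concerns long blocks and aligned agents. The main difficulty here is a single channel use with an *indefinite* payoff, for which more information can hurt the encoder.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $c^+=\max(c,0)$. Logarithms are natural, $\mathrm{KL}$ is relative entropy, and $\Phi$ is the standard normal distribution function. A centered vector $\zeta$ is *sub-Gaussian with proxy* $\bar\sigma^2$ if $\mathbb E e^{t^\top\zeta}\le e^{\bar\sigma^2|t|^2/2}$ for all $t$.

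## 2. Problem Formulation

### 2.1 System Model

The source $m\in\mathbb R^n$ has a density, mean zero and finite covariance $\Sigma_m\succ O$. The encoder sends $x=\gamma(m)\in\mathbb R^n$, where $\gamma$ is any Borel map, with power $P=\mathbb E|x|^2$. The decoder observes $y=x+w$, where $w\sim\mathcal N(0,\Sigma_w)$ is independent of $(m,x)$.

The noise has density $\varphi$. The eigenvalues of $\Sigma_w$ are $0<\lambda_1\le\dots\le\lambda_n$, with orthonormal eigenvectors $r_i$.

A *randomized* encoder is a map $x=\gamma(m,\xi)$ with $\xi$ independent of $(m,w)$. Our upper bounds allow randomization and our lower bounds do not use it, so the threshold results hold for both classes.

### 2.2 Objective Functions

The decoder minimizes $\mathbb E|m-u|^2$, so its best response is $u=\mathbb E[m\mid y]$. The encoder minimizes
$$J^{\rm e}=\mathbb E|Am-b-u|^2+\rho P,$$
where $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and $\rho>0$. Put
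$$G=A+A^\top-I,\qquad Q(v)=v^\top Gv .$$
Since $\mathbb E[u^\top Am]=\mathbb E[u^\top Au]$, we have $J^{\rm e}=\operatorname{Tr}(A^\top A\Sigma_m)+|b|^2-U$, where
$$U=\mathbb E\,Q(u)-\rho P. \tag{1}$$

The *mismatch matrix* is $H=\Sigma_m^{1/2}G\Sigma_m^{1/2}$, which is $-B$ in the notation of Munif et al. Let $g_1\ge\dots\ge g_n$ be its eigenvalues, with orthonormal eigenvectors $q_i$. Set
$$z_i=q_i^\top\Sigma_m^{-1/2}m,\qquad \hat z=\mathbb E[z\mid y],\qquad \Gamma=\operatorname{diag}(g_i).$$
Then $z$ has identity covariance, $Q(u)=\hat z^\top\Gamma\hat z$, and $|\mathbb E\,Q(u)|\le n\|H\|$.

### 2.3 Stackelberg Equilibrium

A Stackelberg equilibrium (SE) is an encoder maximizing $U$, together with the decoder's best response. It is *informative* if $x$ and $m$ are not independent. The encoder $x=0$ is called *silent*. Encoders that agree almost surely are identified.

**Definition 1 (Threshold).** The threshold is
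$$\rho^*=\sup_{0<P<\infty}\frac{(\mathbb E\,Q(u))^+}{P}\in[0,\infty],$$
where the supremum runs over encoders.

By (1), silence is an SE if and only if $\rho\ge\rho^*$. We then say that communication *collapses*. If $\rho>\rho^*$, silence is the only SE. If $\rho<\rho^*$, some encoder has $U>0$, so every SE is informative.

**Lemma 2 (Existence).** *For every symmetric $G$, $U$ attains its maximum over randomized encoders. If $G\succeq O$, a deterministic encoder attains it.*

*Proof.* The first part is a continuity argument of the kind in Wu and Verdú (2012). A maximizing sequence has bounded power, so its joint laws are tight. By Skorokhod's theorem we may assume, along a subsequence, that $(m_j,x_j)\to(m,x)$ almost surely, with every $m_j$ distributed as the source.

The variables $|m_j|^2$ are uniformly integrable. Hence
$$f_j(y)=\mathbb E\varphi(y-x_j),\quad N_j(y)=\mathbb E[m_j\varphi(y-x_j)],\quad W_j(y)=\mathbb E[|m_j|^2\varphi(y-x_j)]$$
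converge pointwise to the corresponding functions $f>0$, $N$, $W$ of $(m,x)$. We have
$$\mathbb E\,Q(u_j)=\int \frac{Q(N_j)}{f_j},\qquad \frac{|Q(N_j)|}{f_j}\le\|G\|W_j,\qquad \int W_j=\int W=\operatorname{Tr}\Sigma_m .$$
The generalized dominated convergence theorem gives $\mathbb E\,Q(u_j)\to\mathbb E\,Q(u)$. Fatou's lemma gives $P\le\liminf P_j$. Thus the limit is optimal.

If $G\succeq O$, then $\operatorname{Tr}(G\Sigma_m)-U=\min_d\mathbb E[Q(m-d(y))+\rho|x|^2]$. Fix the decoder $d$ of an optimal $\gamma(m,\xi)$. By Fubini's theorem, some fixed value of $\xi$ does at least as well as the average. ∎

**Lemma 3 (Standard information bounds).**

1. *With $P_i=\mathbb E(r_i^\top x)^2$, we have $2I(x;y)\le\sum_i\ln(1+P_i/\lambda_i)$. In particular, $2I(x;y)<P/\lambda_1$ when $0<P<\infty$.*
2. *If $\zeta$ is sub-Gaussian with proxy $\bar\sigma^2$, every law $\nu$ with mean $v$ satisfies $|v|^2\le2\bar\sigma^2\,\mathrm{KL}(\nu\|\mathrm{Law}\,\zeta)$. Hence $\mathbb E|\mathbb E[\zeta\mid o]|^2\le2\bar\sigma^2I(\zeta;o)$ for any observation $o$.*

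*Proof.* Part 1 is the bound for parallel Gaussian channels (Cover and Thomas, 2006, Section 9.4). For part 2, the Donsker–Varadhan inequality gives $t^\top v\le\mathrm{KL}+\bar\sigma^2|t|^2/2$. Optimize over $t$, then apply the result to the posterior laws. ∎

## 3. Gaussian Case

In this section $m\sim\mathcal N(0,\Sigma_m)$.

### 3.1 Information Structure

Let $k$ be the number of positive $g_i$, and put $z_+=(z_1,\dots,z_k)$. Without noise or cost, the minimum-rank equilibrium covariance of $u$ is
$$\Sigma_u^0=\Sigma_m^{1/2}\Big(\sum_{i\le k}q_iq_i^\top\Big)\Sigma_m^{1/2}$$
(Munif et al., 2026, Theorem 10). The next result carries this spectral structure over to the noisy game.

**Theorem 4 (SE information structure).** *For every $\rho>0$ a deterministic SE exists, and every SE encoder is almost surely a function of $z_+$. At any SE, $\mathbb E[uu^\top]\preceq\Sigma_u^0$. Along any choice of equilibria, $\mathbb E[uu^\top]\to\Sigma_u^0$ as $\rho\downarrow0$.*

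*Proof.* If $k=0$, silence is the only SE, so assume $k\ge1$.

*Step 1: Existence.* Let $U_+=\sum_{i\le k}g_i\mathbb E\hat z_i^2-\rho P$, so that $U_+\ge U$. By Lemma 2, $U_+$ has a maximum $U_+^*$ over randomized encoders. For an encoder $\gamma$ depending only on $z_+$ and a decoder $d$, put
$$C(\gamma,d)=\mathbb E\Big[\sum_{i\le k}g_i(z_i-d_i(y))^2+\rho|x|^2\Big].$$
Then $C(\gamma,d)\ge C^*:=\sum_{i\le k}g_i-U_+^*$. Equality forces $d(y)=\mathbb E[z_+\mid y]$ almost everywhere.

Write a maximizer of $U_+$ as $\gamma(z_+,\xi)$, where $\xi$ now includes $z_{k+1},\dots,z_n$ and is independent of $z_+$. Let $d$ be the continuous version of its conditional mean $\mathbb E[z_+\mid y]$. The average of $C(\gamma(\cdot,\xi),d)$ is $C^*$, so
$$C(\gamma(\cdot,\xi),d)=C^*\quad\text{for almost every }\xi. \tag{2}$$
For such a fixed $\xi$, independence gives $\hat z_i=0$ for $i>k$. Thus $U=U_+=U_+^*$, and $\gamma(\cdot,\xi)$ is an SE.

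*Step 2: Structure.* By Step 1, every SE maximizes $U_+$ and so satisfies (2). It therefore suffices to show that $C(\gamma_1,d)=C(\gamma_2,d)=C^*$ implies $\gamma_1=\gamma_2$ almost surely.

For a Borel set $T\subset\mathbb R^k$, let $\gamma_T$ equal $\gamma_1$ on $T$ and $\gamma_2$ elsewhere. Since $C(\gamma_T,d)+C(\gamma_{T^c},d)=2C^*$, both terms equal $C^*$. So $d$ is the conditional mean for every $\gamma_T$. By continuity, for every fixed $y$,
$$\mathbb E\big[(z_+-d(y))\,\varphi(y-\gamma_T(z_+))\big]=0 .$$
Subtract the case $T=\emptyset$. As $T$ is arbitrary,
$$(z_+-d(y))\big[\varphi(y-\gamma_1(z_+))-\varphi(y-\gamma_2(z_+))\big]=0\quad\text{a.s.}$$
The first factor is almost surely nonzero. Hence the two Gaussian densities almost surely agree at all rational $y$, which gives $\gamma_1=\gamma_2$.

*Step 3: Covariance.* At an SE we have $\hat z_i=0$ for $i>k$, which gives the matrix inequality. The encoder $x=\rho^{-1/4}(z_+,0)$ has $U\to\sum_{i\le k}g_i$ as $\rho\downarrow0$. An SE does at least as well, so $\hat z\to(z_+,0)$ in $L^2$. ∎

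### 3.2 Signaling Threshold

When $g_1>0$, put $\rho_0=(g_1/\lambda_1)\max\{(g_2^+/g_1)^2,(\lambda_1/\lambda_2)^2\}$, with $\rho_0=0$ if $n=1$.

**Theorem 5 (Exact threshold).** *For a Gaussian source and any $A$, $b$, $\Sigma_m\succ O$ and $\Sigma_w\succ O$,*
$$\rho^*=\frac{g_1^+}{\lambda_1}=\frac{\lambda_{\max}\big(\Sigma_m^{1/2}(A+A^\top-I)\Sigma_m^{1/2}\big)^+}{\lambda_{\min}(\Sigma_w)}. \tag{3}$$

1. *If $\rho\ge\rho^*$, silence is the unique SE.*
2. *If $\rho<\rho^*$, a deterministic SE exists and every SE is informative.*
3. *If $\rho_0\le\rho<\rho^*$, the SE encoders are exactly $x=\pm\sqrt{P^*}\,z_1r_1$, where $P^*=\sqrt{g_1\lambda_1/\rho}-\lambda_1$.*

*Proof.* *Step 1: Threshold.* Lemma 3 and data processing give
$$\mathbb E\,Q(u)\le g_1^+\,\mathbb E|\hat z|^2\le2g_1^+I(x;y).$$
If $\rho\ge g_1^+/\lambda_1$, the right side is strictly less than $\rho P$ whenever $0<P<\infty$. Conversely, $x=\sqrt P\,z_1r_1$ has $\mathbb E\,Q(u)/P=g_1/(P+\lambda_1)$. Letting $P\downarrow0$ and using Theorem 4 proves (3) and parts 1 and 2.

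*Step 2: Optimal value in part 3.* Put $\theta=\sqrt{\rho g_1\lambda_1}$. The assumption on $\rho$ says that $g_2\le\theta<g_1$ and $\rho\lambda_1<\theta\le\rho\lambda_2$. With $D_i=\mathbb E(z_i-\hat z_i)^2\in(0,1]$,
$$2I(z;y)=-\sum_i\ln D_i+2\Delta,\qquad \Delta=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(z\mid y)\,\big\|\,\mathcal N(\hat z,\operatorname{diag}D_i)\big)\ge0 .$$
Lemma 3(1) then yields
$$U\le\sum_i\big[g_i(1-D_i)+\theta\ln D_i\big]+\sum_i\big[\theta\ln(1+P_i/\lambda_i)-\rho P_i\big]-2\theta\Delta .$$
The right side is maximized only at $\Delta=0$, $D_1=\theta/g_1$, $P_1=P^*$, and $D_i=1$, $P_i=0$ for $i\ge2$. The two stated encoders attain this maximum.

*Step 3: Uniqueness.* Any SE must attain the same values. So $x=f(z)r_1$ for some scalar function $f$, and the posterior is $\mathcal N((\hat z_1,0,\dots,0),\operatorname{diag}D_i)$.

Take the ratio of the posterior densities at two outputs $y,y'$ with $r_1^\top y\ne r_1^\top y'$. By Bayes' rule its logarithm is $r_1^\top(y-y')f(z)/\lambda_1$ plus a constant. By the Gaussian form it is affine in $z_1$. So $f$ is affine in $z_1$. A nonzero mean only wastes power, and $P_1=P^*$ fixes the slope up to sign. ∎

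**Remark 6 (Comparison).** For $A=aI$ with $a>1/2$, Theorem 16 of Munif et al. gives the value
$$\rho_{\rm M}=(2a-1)\frac{n^2(\det\Sigma_m\det\Sigma_w)^{1/n}}{(\operatorname{Tr}\Sigma_w)^2}.$$
By the AM–GM inequality,
$$\rho_{\rm M}\le(2a-1)\frac{(\det\Sigma_m)^{1/n}}{\operatorname{Tr}\Sigma_w/n}\le(2a-1)\frac{\lambda_{\max}(\Sigma_m)}{\lambda_1}=\rho^*,$$
with equality throughout only when both covariances are multiples of $I$. Their theorem about the lower bound stands. However, $\rho<\rho_{\rm M}$ is sufficient for an informative SE and is in general not necessary, although their introduction describes it as a necessary condition.

## 4. Non-Gaussian Case

For a Borel set $S$ of source values with $0<\mathbb P(S)\le1/2$, define
$$\kappa(S)=\frac{Q(\mathbb E[m\mid S])^+}{2\ln(1/\mathbb P(S))},\qquad \kappa=\sup_S\kappa(S). \tag{4}$$

We use Lyapunov's theorem in the following form (Dvoretzky et al., 1951). Since the source is atomless, for every Borel $h:\mathbb R^n\to[0,1]$ there is a Borel set $S$ with
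$$\mathbb P(S)=\mathbb E\,h(m),\qquad \mathbb E[m\mathbf 1_S]=\mathbb E[m\,h(m)]. \tag{5}$$

**Lemma 7 (Linear and on–off bounds).** *For every source in Section 2.1:*

1. *$\lambda_1\rho^*\ge g_1$.*
2. *$\lambda_1\rho^*\ge\eta(\mathbb P(S))\,\kappa(S)$ for every $S$ in (4). Here $\eta$ is a universal decreasing function on $(0,1/2]$, with $\eta\ge1/20$ and $\eta(p)\to1$ as $p\downarrow0$.*

*Proof.* Both encoders below transmit along $r_1$. Thus $y_1=r_1^\top y/\sqrt{\lambda_1}$, whose noise is standard normal, is a sufficient statistic.

*Part 1.* Let $x=\varepsilon\sqrt{\lambda_1}f(m)r_1$ with $f$ bounded, and put $e_t=\exp(\varepsilon f(m)t-\varepsilon^2f(m)^2/2)$. Then
$$\mathbb E\,Q(u)=\int\frac{Q(\mathbb E[m(e_t-1)])}{\mathbb E e_t}\,d\Phi(t).$$
For $\varepsilon\le1$, the integrand divided by $\varepsilon^2$ is bounded in absolute value by $ce^{c|t|}$, with $c$ independent of $\varepsilon$. It tends to $t^2Q(\mathbb E[mf])$ as $\varepsilon\to0$. Hence $\lambda_1\rho^*\ge Q(\mathbb E[mf])/\mathbb Ef^2$. Now let $f\to z_1$ in $L^2$.

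*Part 2.* Put $p=\mathbb P(S)$, $v=\mathbb E[m\mid S]$ and $t=\sqrt{2\ln(1/p)}>1$, and assume $Q(v)>0$. Send
$$x=(t+\sqrt t)\sqrt{\lambda_1}\,\mathbf 1_S\,r_1 .$$
With $\pi=\mathbb P(S\mid y)$, we have $u=v(\pi-p)/(1-p)$. The test $T=\mathbf 1\{y_1>t\}$ satisfies
$$\operatorname{Cov}(\pi,T)=p(1-p)\big(\Phi(\sqrt t)-\Phi(-t)\big),\qquad \operatorname{Var}T\le p+\Phi(-t)\le p(1+1/t).$$
Since $\operatorname{Var}\pi\ge\operatorname{Cov}(\pi,T)^2/\operatorname{Var}T$ and $P=\lambda_1p(t+\sqrt t)^2$, the claim holds with
$$\eta(p)=\frac{(\Phi(\sqrt t)-\Phi(-t))^2}{(1+1/t)(1+1/\sqrt t)^2}.$$
This expression increases to $1$ with $t$, and it exceeds $1/20$ at $t=1$. ∎

Part 1 shows that the Gaussian has the smallest threshold among sources with a given covariance.

### 4.1 Gaussian Mixtures

Let $m=\Sigma^{1/2}\zeta$, where $\zeta\sim\mathcal N(0,I)$ is independent of a random matrix $\Sigma\succ O$ with $\mathbb E\operatorname{Tr}\Sigma<\infty$. Neither player observes $\Sigma$. Let $\mathcal C$ be the convex hull of the support of $\Sigma$. For $M\succeq O$, put $g(M)=\lambda_{\max}(M^{1/2}GM^{1/2})^+$.

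**Theorem 8 (Exact threshold for mixtures).** *For such a source, any $A$ and any $\Sigma_w\succ O$,*
$$\rho^*=\frac1{\lambda_1}\sup_{M\in\mathcal C}g(M). \tag{6}$$
*Silence is the unique SE whenever $\rho\ge\rho^*$.*

*Proof.* Let $\bar g$ denote the supremum in (6).

*Step 1: Upper bound.* Assume $\bar g<\infty$, and let $\hat\zeta=\mathbb E[\zeta\mid y,\Sigma]$. By Lemma 3(2) and the independence of $\zeta$ and $\Sigma$,
$$\mathbb E|\hat\zeta|^2\le2I(\zeta;y,\Sigma)=2I(\zeta;y\mid\Sigma)\le2I(x;y).$$
Put $\Sigma_y=\mathbb E[\Sigma\mid y]\succ O$ and $\chi(y)=\mathbb E[|\hat\zeta|^2\mid y]$. Since $u=\mathbb E[\Sigma^{1/2}\hat\zeta\mid y]$, the Cauchy–Schwarz inequality gives
$$(t^\top u)^2\le\chi(y)\,t^\top\Sigma_yt\quad\text{for all }t .$$
Thus $|\Sigma_y^{-1/2}u|^2\le\chi(y)$, and so $Q(u)\le g(\Sigma_y)\chi(y)$.

The matrix $\Sigma_y$ lies in the closure of $\mathcal C$, and $g$ is continuous. Therefore $\mathbb E\,Q(u)\le2\bar g\,I(x;y)$. By Lemma 3(1), every encoder with $P>0$ has $U<0$ when $\rho\ge\bar g/\lambda_1$.

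*Step 2: A target direction.* Let $M$ be a convex combination of support points $\Sigma_1,\dots,\Sigma_J$, with $g(M)>0$. Choose a unit vector $q$ such that $v=M^{1/2}q$ has $Q(v)=g(M)$. For all $t$,
$$t^\top v\le(t^\top Mt)^{1/2}\le\max_j(t^\top\Sigma_jt)^{1/2}.$$
The right side is the support function of the convex hull of the ellipsoids $\{\Sigma_j^{1/2}e:|e|\le1\}$. Hence $v=\sum_j\omega_j\Sigma_j^{1/2}e_j$ for some convex weights $\omega_j$ and vectors with $|e_j|\le1$.

*Step 3: Pooling rare events.* Fix a small $\varepsilon>0$, and for large $R$ let
$$E_j=\big\{\|\Sigma^{1/2}-\Sigma_j^{1/2}\|\le\varepsilon,\ |\zeta-Re_j|\le1\big\}.$$
There is $c_\varepsilon>0$, independent of $R$, such that $\mathbb P(E_j)\ge p:=c_\varepsilon e^{-(R+1)^2/2}$ for all $j$. The function
$$h(m)=p\sum_j\omega_j\frac{\mathbb P(E_j\mid m)}{\mathbb P(E_j)}$$
takes values in $[0,1]$. By (5), there is a set $S$ with $\mathbb P(S)=p$ and
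$$\mathbb E[m\mid S]=\sum_j\omega_j\mathbb E[m\mid E_j]=R\big(v+O(\varepsilon)+O(1/R)\big).$$
As $R\to\infty$, we have $p\to0$ and $2\ln(1/p)\sim R^2$. Lemma 7(2) gives $\lambda_1\rho^*\ge g(M)-O(\varepsilon)$. Let $\varepsilon\downarrow0$ and take the supremum over $M$. ∎

For example, a Laplace source, or a Student source with finite variance, is an unbounded scale mixture. If $g_1>0$, communication then never collapses, however expensive power is.

### 4.2 Arbitrary Sources

For an indefinite $Q$, a source can have heavy tails that are useless to the encoder. The quantity $\kappa$ in (4) identifies the tails that matter.

**Theorem 9 (Collapse criterion).** *Let the source have a density, mean zero and finite covariance $\Sigma_m\succ O$. Let $A$ and $\Sigma_w\succ O$ be arbitrary.*

1. *For every $\tau\ge9$,*
$$\max\Big\{g_1,\frac{\kappa}{20}\Big\}\le\lambda_1\rho^*\le\Big(1+\frac{22n}{\tau}\Big)\kappa+7ne^{2\tau}\|H\|. \tag{7}$$
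*In particular, communication collapses at some finite price if and only if $\kappa<\infty$.*
2. *For fixed $n$, $\lambda_1\rho^*/\kappa\to1$ as $\kappa/\|H\|\to\infty$ through finite values, uniformly in the source, $A$ and $\Sigma_w$.*
3. *If $G\succeq O$, then $\lambda_1\rho^*\le C\kappa$ for an absolute constant $C$, in every dimension. In this case $\rho^*<\infty$ if and only if $G^{1/2}m$ is sub-Gaussian.*

*Proof.* The lower bound in (7) is Lemma 7. For the upper bound, assume $\kappa<\infty$. We cut the posterior likelihood ratio at the level $e^\tau$. The part above the cut is controlled by $\kappa$, and the part below it by the covariance.

*Step 1: Splitting the posterior.* Centering $x$ does not change $u$ and does not increase $P$, so assume $\mathbb Ex=0$. Put $s=\Sigma_w^{-1/2}x$ and $\tilde P=\mathbb E|s|^2\le P/\lambda_1$. Whiten the channel, so that from now on $y=s+w$ with $w\sim\mathcal N(0,I)$.

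It suffices to bound $\mathbb E\,Q(u)$ by $\tilde P$ times the right side of (7). If $\tilde P>1$, this follows from $\mathbb E\,Q(u)\le n\|H\|$. So assume $\tilde P\le1$.

Let $\mathbb E'$ denote expectation over an independent copy $(z',s')$ of $(z,s)$, with $y$ fixed. Define
$$\psi(y)=\mathbb E'e^{-|y-s'|^2/2}\in(0,1],\qquad \ell_y(s')=\frac{e^{-|y-s'|^2/2}}{\psi(y)} .$$
Then $\ell_y$ is the density of the posterior with respect to the prior. The information density is
$$\iota=\ln\ell_y(s)=\ln\frac1{\psi(y)}-\frac{|w|^2}2 . \tag{8}$$
Put $L=e^\tau$ and $F=\{\iota>\tau\}$. Write $\hat z=\alpha(y)+\beta(y)$, where
$$\alpha(y)=\mathbb E'\big[z'\min(\ell_y(s'),L)\big],\qquad \beta(y)=\mathbb E'\big[z'(\ell_y(s')-L)^+\big].$$
Then
$$Q(u)\le\beta^\top\Gamma\beta+\|H\|\big(|\alpha|^2+2|\alpha||\beta|\big). \tag{9}$$

*Step 2: The event $F$ requires power.* By Jensen's inequality and $\mathbb Es=0$, we have $\ln(1/\psi(y))\le(|y|^2+\tilde P)/2$. Hence (8) gives
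$$\iota\le w^\top s+\frac{|s|^2}2+\frac{\tilde P}2 .$$
On $F$, one of these three terms exceeds $\tau/3$. Since $\tau\ge9$,
$$\mathbf 1_F\le\frac1\tau\Big[(w^\top s)^2+\tfrac32|s|^2+\tfrac32\tilde P\Big].$$
Using $\mathbb E(w^\top s)^2=\tilde P$ and $\mathbb E[|w|^2(w^\top s)^2]=(n+2)\tilde P$, we obtain
$$\mathbb P(F)\le\frac{4\tilde P}\tau,\qquad \mathbb E[|w|^2\mathbf 1_F]\le\frac{(4n+2)\tilde P}\tau. \tag{10}$$

Also, $I(s;y)=\mathbb E\,\mathbb E'[\ell\ln\ell-\ell+1]$ with $\ell=\ell_y(s')$, and this integrand is nonnegative. Restricting it to $\{\ell>L\}$ and using Lemma 3(1) gives
$$\mathbb E[(\iota-1)\mathbf 1_F]\le I(s;y)\le\tilde P/2. \tag{11}$$

*Step 3: The part above the cut.* Fix $y$, and let $\delta=\mathbb E'(\ell_y(s')-L)^+$. Then $\delta\le\mathbb P(F\mid y)\le1$. If $\delta=0$, then $\beta=0$. Otherwise apply (5) to
$$h(m')=\tfrac12\psi(y)\,\mathbb E'\big[(\ell_y(s')-L)^+\mid m'\big]\in[0,\tfrac12],$$
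where $m'$ is the source value corresponding to $z'$. This produces a set $S$ with $\mathbb P(S)=\delta\psi(y)/2$ and $\mathbb E[z\mid S]=\beta/\delta$. By (4) and the inequality $\delta\ln(2/\delta)\le1$,
$$\beta^\top\Gamma\beta\le2\kappa\delta^2\ln\frac2{\delta\psi(y)}\le2\kappa\,\mathbb P(F\mid y)\Big(1+\ln\frac1{\psi(y)}\Big).$$
Take expectations and use (8), (10) and (11):
$$\mathbb E[\beta^\top\Gamma\beta]\le2\kappa\,\mathbb E\Big[\mathbf 1_F\Big((\iota-1)+2+\frac{|w|^2}2\Big)\Big]\le\kappa\tilde P\Big(1+\frac{4n+18}\tau\Big). \tag{12}$$

*Step 4: The part below the cut.* The map $t\mapsto\min(e^t,L)$ is $L$-Lipschitz and takes values in $[0,L]$. Moreover, $\ln\ell_y(s')-\ln\ell_y(0)=y^\top s'-|s'|^2/2$. Therefore
$$\big|\min(\ell_y(s'),L)-\min(\ell_y(0),L)\big|\le L\min\Big\{1,\,|y||s'|+\frac{|s'|^2}2\Big\}\le L(1+|y|)|s'| .$$
Since $z'$ is centered with identity covariance,
$$|\alpha(y)|\le L(1+|y|)\sqrt{\tilde P}. \tag{13}$$
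Consequently,
$$\mathbb E|\alpha|^2\le2L^2\tilde P(1+n+\tilde P)\le6nL^2\tilde P. \tag{14}$$

*Step 5: The cross term.* We have $|\beta(y)|\le\mathbb E[|z|\mathbf 1_F\mid y]$. By (10) and $\tau\ge9$,
$$\mathbb E[(1+|y|)^2\mathbf 1_F]\le3\,\mathbb E[(1+|s|^2+|w|^2)\mathbf 1_F]\le3\tilde P\Big(1+\frac{4n+6}9\Big)\le7n\tilde P .$$
With (13), the Cauchy–Schwarz inequality and $\mathbb E|z|^2=n$, this gives
$$\mathbb E[|\alpha||\beta|]\le L\sqrt{\tilde P}\;\mathbb E[|z|(1+|y|)\mathbf 1_F]\le\sqrt7\,nL\tilde P. \tag{15}$$
Insert (12), (14) and (15) into (9). Since $4n+18\le22n$ and $2\sqrt7\le L$, we obtain (7).

*Step 6: Part 2.* Put $K=\kappa/\|H\|$ and assume $K\ge e^{27}$. Taking $\tau=\frac13\ln K$ in (7) gives
$$\frac{\lambda_1\rho^*}\kappa\le1+\frac{66n}{\ln K}+\frac{7n}{K^{1/3}} .$$
In the other direction, $|\mathbb E[z\mid S]|^2\le1/\mathbb P(S)$, so $\kappa(S)\le\|H\|/\mathbb P(S)$. Every set with $\kappa(S)\ge\kappa/2$ thus has $\mathbb P(S)\le2/K$. Lemma 7(2) gives $\lambda_1\rho^*/\kappa\ge\eta(2/K)$. Both bounds tend to $1$.

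*Step 7: Part 3.* Suppose $G\succeq O$ and $\kappa<\infty$. Let $X=e^\top G^{1/2}m$ with $|e|=1$, and let $t>0$. For every $S\subset\{X>t\}$ with $0<\mathbb P(S)\le1/2$,
$$t^2\le Q(\mathbb E[m\mid S])\le2\kappa\ln(1/\mathbb P(S)).$$
Choose $S$ of probability $\min\{\mathbb P(X>t),1/2\}$. This shows that $\mathbb P(X>t)\le2e^{-t^2/(2\kappa)}$, and the same holds for $-X$. (If $\kappa=0$, it shows that $X=0$.)

A centered variable with these tails is sub-Gaussian with proxy $C\kappa$ for an absolute constant $C$ (Vershynin, 2018, Proposition 2.5.2). Since $e$ is arbitrary, so is the vector $G^{1/2}m$.

Finally, whenever $G^{1/2}m$ has proxy $\bar\sigma^2$, Lemma 3 gives $\lambda_1\rho^*\le\bar\sigma^2$. Together with the lower bound in (7), this proves both claims. ∎

The next statement identifies the i.i.d. sources for which the Gaussian formula of Munif et al. (2026, Corollary 17) remains valid in every dimension. Its limit is the value suggested by separate source and channel coding at low rate (Verdú, 1990).

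**Corollary 10 (The i.i.d. case).** *Let $A=aI$ with $a>1/2$, and let $\Sigma_w=\sigma_w^2I$. Let the source coordinates be i.i.d. with a fixed centered density of variance $\sigma_m^2$. Put $\Lambda(t)=\ln\mathbb Ee^{tm_1}$ and $\bar\sigma^2=\sup_{t\ne0}2\Lambda(t)/t^2\in[\sigma_m^2,\infty]$. The threshold $\rho_n^*$ in dimension $n$ satisfies*
$$(2a-1)\frac{\sigma_m^2}{\sigma_w^2}\le\rho_n^*\le(2a-1)\frac{\bar\sigma^2}{\sigma_w^2},\qquad \lim_{n\to\infty}\rho_n^*=(2a-1)\frac{\bar\sigma^2}{\sigma_w^2}.$$
*Thus the Gaussian formula holds for all $n$ if and only if $\bar\sigma^2=\sigma_m^2$.*

*Proof.* The two bounds follow from Lemmas 7(1) and 3. Let $\Lambda^*$ be the Legendre transform of $\Lambda$. By convex duality, $\bar\sigma^2=\sup_{c\ne0}c^2/(2\Lambda^*(c))$.

Take $c>0$ with $\Lambda^*(c)<\infty$, and let $S_n=\{\sum_im_i\ge nc\}$. The law of large numbers gives $\mathbb P(S_n)\to0$. Cramér's theorem gives $-n^{-1}\ln\mathbb P(S_n)\to\Lambda^*(c)$ (Dembo and Zeitouni, 1998, Corollary 2.2.19). By exchangeability, $Q(\mathbb E[m\mid S_n])\ge(2a-1)nc^2$.

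Lemma 7(2) now gives $\liminf_n\sigma_w^2\rho_n^*\ge(2a-1)c^2/(2\Lambda^*(c))$. The case $c<0$ is symmetric. ∎

## 5. Illustrations

**Colored source and noise.** Take a Gaussian source with $A=I$, $\Sigma_m=\operatorname{diag}(4,1)$ and $\Sigma_w=\operatorname{diag}(1,4)$. Then $\rho_{\rm M}=16/25$, while $\rho^*=4$ and $\rho_0=1/4$. At $\rho=1$, the equilibria are $x=\pm(m_1/2,0)$. They lower the encoder's cost by $1$ relative to silence.

**Pooling across components.** Take $A=\operatorname{diag}(1,0)$, so that $Q(v)=v_1^2-v_2^2$. Let $M_c$ be the covariance with unit variances and correlation $c$. Then $g(M_c)=\sqrt{1-c^2}$.

Each of the sources $\mathcal N(0,M_{0.99})$ and $\mathcal N(0,M_{-0.99})$ has threshold about $0.141/\lambda_1$. By Theorem 8, every mixture giving positive weight to both has threshold $1/\lambda_1$. The encoder approaches this value by sending the same signal on tail events of the two components.

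**Collapse without exponential moments.** Let $n=2$ and let $A$ swap the two coordinates. Then
$$Q(v)=4v_1v_2-v_1^2-v_2^2\le3\min(v_1^2,v_2^2).$$
Put $t_0=0$, $t_1=16$ and $t_{j+1}=t_j^6$ for $j\ge1$. Let $m_1$ and $m_2$ be independent, each the sum of a uniform variable on $[-1,1]$ and an independent jump. For $m_1$, the jump equals each of $\pm t_j$ with probability $\frac12e^{-\sqrt{t_j}}$ for odd $j$, and is zero otherwise. For $m_2$, use the even $j\ge2$.

Given a set $S$, put $l=\ln(1/\mathbb P(S))\ge\ln2$, and choose $j$ with $t_{j-1}^2\le l<t_j^2$. The coordinate $m_i$ that does not use $t_j$ satisfies
$$|\mathbb E[m_i\mid S]|\le1+t_{j-1}+e^{l}\sum_{j'>j}t_{j'}e^{-\sqrt{t_{j'}}}\le2+\sqrt l,$$
because $\sqrt{t_{j'}}\ge2l$ for $j'>j$. Hence $\kappa<\infty$, and communication collapses at a finite price by Theorem 9.

Yet this source has no exponential moment in any direction. Moreover, mixing the law of a coordinate with its conditional law given the jump $t_j$, with weight $1/t_j$, moves its mean to $1$ at relative entropy $O(t_j^{-1/2})$. Doing this in both coordinates gives laws $\nu$ with $Q(\text{mean of }\nu)=2$ and $\mathrm{KL}(\nu\|\mathrm{Law}\,m)$ arbitrarily small. So no inequality like Lemma 3(2) holds for $Q$, and the method of Theorems 5 and 8 cannot detect this collapse.

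## 6. Conclusion and Perspectives

We determined the exact collapse threshold for Gaussian sources and centered Gaussian mixtures, with an arbitrary mismatch and nondegenerate Gaussian noise. For all sources with a density and finite covariance, we characterized when the threshold is finite.

Three questions are not settled here. For Gaussian sources, we do not give the equilibrium in closed form when $\rho<\rho_0$. For non-Gaussian sources with indefinite $G$, existence of an SE below the threshold is proved only among randomized encoders. Finally, we do not know whether the dependence on $n$ in (7) is needed when $G$ is indefinite.
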